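\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\T}{\mathcal T}
\biboptions{sort&compress}

\begin{document}
\begin{frontmatter}

\title{Exponential incremental passivation of nonlinear systems:\\ an exact characterization via first-order feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work determines which smooth, square, control-affine plants can be made exponentially incrementally passive by feedback, for all initial plant states and with a squared distance as storage function. A dynamic full-information controller with this effect exists if and only if three conditions hold: the plant has relative degree one everywhere, its normalized input vector fields are complete and commute, and its inverse dynamics are bounded and exponentially convergent, at a fixed rate, under bounded inputs. No growth or matching condition is needed. Whenever the problem is solvable, a first-order controller solves it. Apart from normalizing the high-frequency gain, this controller uses only the output and cancels no nonlinearity. Passivity holds on an invariant set, which is reached in finite time from every nonnegative initial controller state. Static feedback can fail even for a polynomial plant of order three. We also characterize the compact families of plants with a common output map, such as those consistent with noisy data, that one controller can passivate in this sense. Finally, we show that a finite-dimensional incrementally passive internal model with a definite storage function generates only finitely many harmonics in steady state.
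\end{abstract}

\end{frontmatter}

\section{Introduction}

A basic way to control a nonlinear plant is to make it passive by feedback and then connect it to other passive systems. For stabilization, the scope of this method is known. Under regularity assumptions, Byrnes, Isidori, and Willems \cite{BIW} showed that a plant is feedback equivalent to a passive system exactly when it has relative degree one and is weakly minimum phase. Fradkov and Hill \cite{FH} gave the exponential counterpart.

Tracking and synchronization require incremental passivity, which compares two arbitrary trajectories. Pavlov and Marconi \cite{PM} solved output regulation problems in two independent steps: make the plant incrementally passive, and attach an incrementally passive internal model. The same idea applies to networks \cite{BDP}. The first step is much less well understood than ordinary passivation. The conditions in \cite{PM} are sufficient, and they concern plants already in normal form with quadratic storage functions. The differential approach gives tests for a given metric \cite{vdS,KB}, and the related feedback designs assume Killing and integrability conditions on that metric \cite{Gia}. Very simple systems fail to be incrementally passive, as stressed in \cite{SCF}.

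Liu and Guo \cite{LG} recently carried out the two steps directly from data. They obtain global asymptotic regulation, whereas the contraction-based designs in \cite{Hu,Li} remove selected harmonics of the error. Their passivating controller cancels the nonlinearities exactly, using state feedback and noise-free data. They leave open how to treat unmatched nonlinearities, noisy data, output feedback, and nonlinear internal models. Behind the first three of these lies one question, which to our knowledge has not been answered: \emph{which plants can be made incrementally passive at all?}

This paper answers the question for exponential incremental passivity. The obstructions are found by applying impulsive inputs to two copies of the closed loop. They are then shown to be the only ones, by means of a scalar dynamic gain that bounds the unmeasured state and is itself incrementally passive.

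\emph{\textbf{Contribution.}} The results concern smooth, square, control-affine plants. Storage functions are time-invariant and vanish only on the diagonal.
\begin{itemize}
\item We prove an incremental counterpart of the theorem of Byrnes, Isidori, and Willems (Theorem~\ref{thm:main}). Exponential incremental passivity with a squared-distance storage function is achievable, for all initial plant states, if and only if the plant has a global normal form of relative degree one with bounded, exponentially convergent inverse dynamics. The supremum of the achievable rates is that of the inverse dynamics. The normal form, which is a hypothesis of the global result in \cite{BIW}, is necessary here even without exponential decay (Theorem~\ref{thm:structure}).
\item One controller state always suffices, provided that it is initialized large enough or a finite transient is accepted. It cannot be dispensed with in general (Proposition~\ref{prop:static}).
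\item We characterize when one controller passivates a compact family of plants with a common output map (Theorem~\ref{thm:family}). For the data-driven model with a known linear output, uncertainty in the high-frequency gain is harmless for one input if its sign is fixed. For several inputs, full-dimensional uncertainty makes passivation impossible (Corollary~\ref{cor:data}).
\item We show that finite-dimensional incrementally passive internal models generate only trigonometric polynomials in steady state. This determines when the proposed controller, completed by such a model, achieves output regulation (Theorem~\ref{thm:reg}).
\end{itemize}

\emph{\textbf{Outline.}} Section~\ref{sec:problem} states the passivation problem and the conditions that solve it. Section~\ref{sec:IP} proves the characterization, first for a known model and then for a set of models obtained from data. Section~\ref{sec:reg} treats internal models and output regulation. Section~\ref{sec:concl} lists what remains open.

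\emph{\textbf{Notation.}} Euclidean and induced norms are $|\cdot|$ and $\|\cdot\|$, and $D$ denotes the Jacobian. For a quantity $a$ evaluated at two states, $\Delta a:=a_1-a_2$. Smooth means $C^\infty$. A \emph{gain function} is a nondecreasing map from $\R_{\ge0}$ to $\R_{\ge0}$. Inputs are measurable and locally bounded, and differential inequalities hold for almost all times.

\section{Problem formulation}\label{sec:problem}

Consider the plant
\begin{equation}\label{plant}
\dot x=f(x,w)+g(x)u,\qquad y=h(x),
\end{equation}
where $x\in\R^n$, $u,y\in\R^m$, and $f,g,h$ are smooth. The disturbance $w$ is any measurable signal with values in a nonempty compact set $\W$. It need not come from an exosystem, so passivation is independent of any later internal model.

\begin{assumption}\label{ass:h}
No nontrivial linear combination of the components of $h$ is constant.
\end{assumption}

This assumption is in force throughout. A \emph{controller} of order $k\ge0$, with new input $v\in\R^m$, is a system
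\begin{equation}\label{ctrl}
\dot\xi=a_0(x,\xi,w)+a_1(x,\xi)v,\qquad u=\alpha(x,\xi,w)+\beta(x,\xi)v,\qquad \xi\in\R^k,
\end{equation}
together with an initialization map $\iota:\R^n\to\R^k$. The maps $a_0,\alpha,\iota$ are locally Lipschitz, and $a_1,\beta$ are smooth. The controller may thus use the whole state and the disturbance. With $\chi=(x,\xi)$, we write the closed loop as
\begin{equation}\label{cl}
\dot\chi=\hat f(\chi,w)+\hat g(\chi)v,\qquad y=\hat h(\chi).
\end{equation}
An \emph{operating set} is a closed set $\Omega\subset\R^{n+k}$ that contains the graph of $\iota$ and is forward invariant for all $v$ and $w$. It places no restriction on the initial plant state. For static feedback, $k=0$ and $\Omega=\R^n$.

\begin{definition}[Incremental passivity]\label{def:IP}
System \eqref{cl} is \emph{incrementally passive} if there are an operating set $\Omega$, a number $\lambda\ge0$, and a locally Lipschitz function $V:\Omega\times\Omega\to\R_{\ge0}$ with the following properties.
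\begin{itemize}
\item $V$ is \emph{definite}: $V(\chi_1,\chi_2)=0$ if and only if $\chi_1=\chi_2$.
\item $V$ is \emph{regular}: $V(\chi_1,\chi_2)\to\infty$ when $|\chi_1|\to\infty$ and $\chi_2$ stays bounded.
\item Any two solutions in $\Omega$ with the same $w$ satisfy
\begin{equation}\label{diss}
\dot V\le-2\lambda V+\Delta y^\top\Delta v .
\end{equation}
\end{itemize}
The system is \emph{exponentially incrementally passive with rate $\lambda$} if, in addition, $\lambda>0$ and $\sqrt V$ is a distance on $\Omega$ that, on each bounded set, lies between two positive multiples of the Euclidean distance.
\end{definition}

\begin{remark}[On the storage functions]
The class includes the quadratic storage functions of \cite{PM,LG} and the squared distances of complete Riemannian metrics. Unlike \cite{PM}, we allow $V$ to be nonsmooth, and we require it to be time-invariant and definite. Without definiteness, the choice $V=\frac12|\Delta y|^2$ would hide the internal dynamics.
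\end{remark}

\begin{problem}[Incremental passivation]
Determine all plants \eqref{plant} for which some controller \eqref{ctrl} makes the closed loop exponentially incrementally passive, and find the least controller order that always suffices.
\end{problem}

The answer involves two conditions. Let $b(x):=Dh(x)g(x)$ be the high-frequency gain.

\begin{itemize}
\item[\textbf{(C1)}] The matrix $b(x)$ is invertible for every $x$, and the columns of $gb^{-1}$ are complete, commuting vector fields.
\end{itemize}

Under (C1), let $\T_a$ be the time-one flow of $gb^{-1}a$, for $a\in\R^m$. Then $\T_a\T_{a'}=\T_{a+a'}$ and $h(\T_ax)=h(x)+a$. Put $\mathcal Z:=h^{-1}(0)$ and $\pi(x):=\T_{-h(x)}x$. The map $x\mapsto(z,y)=(\pi(x),h(x))$ is a diffeomorphism onto $\mathcal Z\times\R^m$, with inverse $(z,y)\mapsto\T_yz$. Since $\pi\circ\T_a=\pi$, we have $D\pi\,g=0$, and the plant becomes
\begin{equation}\label{nf}
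\dot z=q(z,y,w),\qquad \dot y=p(z,y,w)+b(x)u .
\end{equation}
Here $q=D\pi f$ and $p=Dh\,f$ are evaluated at $x=\T_yz$. The first equation, with $y$ regarded as an input, is the \emph{inverse dynamics}.

\begin{itemize}
\item[\textbf{(C2)}] There is a rate $\mu>0$ such that every $R\ge0$ admits a constant $C_R$ with the following property. Any two solutions of the inverse dynamics with $|z_i(0)|\le R$, the same $w$, and the same input $y$ bounded by $R$ exist for all $t\ge0$ and satisfy
\begin{equation}\label{imp}
|z_i(t)|\le C_R,\qquad |\Delta z(t)|\le C_Re^{-\mu t}|\Delta z(0)|.
\end{equation}
\end{itemize}

We take $C_R$ nondecreasing in $R$, with $C_R\ge\max\{R,1\}$. Condition (C2) is a form of exponential convergence in the sense of \cite{PWN}. It concerns trajectories only, and $C_R$ may grow arbitrarily fast. In particular, no Lyapunov function common to all values of $y$ is assumed.

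\section{Incremental passivation via feedback}\label{sec:IP}

This section first derives the structure that incremental passivity imposes on a plant. It then proves the characterization, shows that static feedback is insufficient, and turns to plants known through noisy data.

\subsection{Structure of incrementally passive systems}

\begin{theorem}\label{thm:structure}
Suppose that a controller \eqref{ctrl} makes \eqref{cl} incrementally passive, possibly with $\lambda=0$. Then (C1) holds, and $b(x)\beta(\chi)$ equals a constant symmetric matrix $M\succ0$ on $\Omega$. Moreover, the time-one flows $\hat\T_a$ of $\hat gM^{-1}a$ define an action of $\R^m$ on $\Omega$ whose $x$-component is $\T_a$. With $\hat\pi(\chi):=\hat\T_{-\hat h(\chi)}\chi$,
\begin{equation}\label{split}
V(\chi_1,\chi_2)=\tfrac12\Delta y^\top M^{-1}\Delta y+V\big(\hat\pi(\chi_1),\hat\pi(\chi_2)\big).
\end{equation}
\end{theorem}

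\begin{proof}
Let $\hat\phi^a_s$ be the flow of $\hat ga$. Take $\chi_1,\chi_2\in\Omega$ and $s>0$ such that $\hat\phi^a_s\chi_1$ is defined. Apply $v_1=a/\varepsilon$ and $v_2=0$ on $[0,\varepsilon s]$. In the time $\tau=t/\varepsilon$, the two solutions converge uniformly to $\hat\phi^a_\tau\chi_1$ and $\chi_2$ as $\varepsilon\to0$. Hence the orbit stays in $\Omega$, and \eqref{diss} gives
\[
V(\hat\phi^a_s\chi_1,\chi_2)-V(\chi_1,\chi_2)\le\int_0^s a^\top\big(\hat h(\hat\phi^a_\tau\chi_1)-\hat h(\chi_2)\big)\,d\tau .
\]
Returning along the same orbit with $-a$ gives the opposite inequality. The second argument is treated in the same way. Therefore
\begin{equation}\label{first}
\begin{aligned}
\tfrac{d}{ds}V(\hat\phi^a_s\chi_1,\chi_2)&=a^\top\big(\hat h(\hat\phi^a_s\chi_1)-\hat h(\chi_2)\big),\\
\tfrac{d}{ds}V(\chi_1,\hat\phi^a_s\chi_2)&=a^\top\big(\hat h(\hat\phi^a_s\chi_2)-\hat h(\chi_1)\big).
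\end{aligned}
\end{equation}
It follows that $(s,s')\mapsto V(\hat\phi^a_s\chi_1,\hat\phi^{a'}_{s'}\chi_2)$ is smooth. Put $\hat M:=D\hat h\,\hat g=b\beta$. Equality of the mixed partial derivatives at the origin reads
\[
a^\top\hat M(\chi_2)a'=a'^\top\hat M(\chi_1)a .
\]
This holds for all $a,a',\chi_1,\chi_2$, so $\hat M$ is a constant symmetric matrix $M$ on $\Omega$.

We obtain $\hat h(\hat\phi^a_s\chi)=\hat h(\chi)+sMa$, and then \eqref{first} gives
\[
V(\hat\phi^a_s\chi,\chi)=\tfrac12s^2a^\top Ma .
\]
By regularity, the flow cannot escape in finite time. Suppose that $a\ne0$ and $a^\top Ma\le0$. By definiteness, the flow fixes every point of $\Omega$. Then \eqref{first} makes $a^\top\hat h$ constant on $\Omega$, contrary to Assumption~\ref{ass:h}. Thus $M\succ0$ and $\hat h(\hat\T_a\chi)=\hat h(\chi)+a$.

By \eqref{first}, the function $W:=V-\frac12\Delta y^\top M^{-1}\Delta y$ is unchanged when $\hat\T_a$ is applied to either argument alone. The points $\hat\T_a\hat\T_{a'}\chi$ and $\hat\T_{a+a'}\chi$ have the same output. Hence, at this pair, $V=W=W(\chi,\chi)=0$, and the points coincide. This proves that $\hat\T$ is an action. The invariance of $W$ also gives \eqref{split}.

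Finally, $\Omega$ projects onto $\R^n$. So $b\beta=M$ makes $b(x)$ invertible for every $x$, and the $x$-component of $\hat gM^{-1}$ on $\Omega$ is $gb^{-1}$. The flows of $gb^{-1}a$ are therefore complete and commute.
\end{proof}

\begin{remark}[Comparison with ordinary passivity]
Commutation is not needed for ordinary passivation. Consider $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=-x_3+x_1u_2-x_2u_1$, with $y=(x_1,x_2)$. The feedback defined by $v=(u_1+x_3u_2,\,u_2-x_3u_1)$ makes this plant passive with storage $\frac12|x|^2$. Its input fields do not commute, so no controller \eqref{ctrl} makes it incrementally passive. The constancy of $b\beta$ extends the observation in \cite{SCF} that an integrator followed by a static map is incrementally passive only if the map is linear.
\end{remark}

\begin{remark}[Outputs with critical points]
By Theorem~\ref{thm:structure}, $Dh$ must have full rank everywhere. This excludes the output $|x-x_{\mathrm e}|^2$ used in \cite[Proposition~1]{LG}. Indeed, the last condition of that proposition forces the coefficients of the nonlinear output terms to vanish, so it cannot be satisfied for this output.
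\end{remark}

\subsection{Model-based incremental passivation}

Lemmas~\ref{lem:U}--\ref{lem:d} below assume (C1) and (C2), and use two conventions.

First, we extend the inverse dynamics from $\mathcal Z$ to $\R^n$. In the coordinates $(z,s)=(\pi(x),h(x))$ of $\R^n$, consider $\dot z=q(z,y,w)$, $\dot s=-\mu s$. This smooth system leaves $\mathcal Z$ invariant. It satisfies \eqref{imp} on $\R^n$ with new constants, because the change of coordinates and its inverse are Lipschitz on bounded sets. We keep the names $z$, $q$, and $C_R$ for the extension, and write $\phi_t(z)$ for its solution under given signals $(y,w)$. If $|z|\le R$ and $y$ is bounded by $R$, then
\begin{equation}\label{Dphi}
\|D\phi_t(z)\|\le C_Re^{-\mu t}.
\end{equation}

Second, the derivative of a locally Lipschitz function along a solution depends, at almost every time, only on the current state and velocity. We may therefore compute it with the inputs frozen at their current values.

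\begin{lemma}\label{lem:convex}
For every gain function $\gamma$, there is a smooth convex $\psi:\R^m\to\R$ with $\nabla\psi(0)=0$ and $\psi(y)\ge\gamma(|y|)$ such that, for all $y_1,y_2$,
\begin{align}
\mathcal B(y_1,y_2):=\psi(y_2)-\psi(y_1)-\nabla\psi(y_1)^\top(y_2-y_1)&\ge|\Delta y|^2,\label{breg}\\
\Delta y^\top\big(\nabla\psi(y_1)-\nabla\psi(y_2)\big)&\ge\gamma\big(\max\{|y_1|,|y_2|\}\big)|\Delta y|^2.\label{mono}
\end{align}
\end{lemma}

\begin{proof}
Choose a smooth nondecreasing function $\sigma$ with $\sigma(r^2)\ge1+2\gamma(2r)$ for $r\ge0$, and set $\psi(y)=\gamma(1)+\int_0^{|y|^2}\sigma(s)\,ds$. For $|y|\ge1$, the integral over $[|y|^2/4,|y|^2]$ is already at least $\gamma(|y|)$. The Hessian is at least $2\sigma(|y|^2)I\succeq2I$, which gives \eqref{breg}. If $|y_1|\ge|y_2|$, then $|y|\ge|y_1|/2$ on the quarter of the segment $[y_1,y_2]$ next to $y_1$. Integrating the Hessian over that quarter gives \eqref{mono}.
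\end{proof}

The next lemma is a Lyapunov estimate of input-to-state type with a prescribed supply, as in \cite{ST}. We give a direct proof because Theorem~\ref{thm:family} needs to know what the estimate depends on.

\begin{lemma}\label{lem:U}
For every $\kappa>0$ and every gain function $\Gamma$, there are a locally Lipschitz function $U:\R^n\to\R$ and a gain function $\gamma$ such that, along all solutions of the inverse dynamics,
\[
U(z)\ge\Gamma(|z|),\qquad \dot U\le-\kappa U+\gamma(|y|).
\]
\end{lemma}

\begin{proof}
For each integer $j\ge1$, define
\[
U_j(z):=\sup\ e^{2\kappa t}\max\{0,\,|\phi_t(z)|-C_j-1\},
\]
where the supremum is over $t\ge0$, all $w$, and all $y$ bounded by $j$. For $\rho\ge\max\{j,|z|\}$, comparison with the solution from the origin gives $|\phi_t(z)|\le C_j+\rho C_\rho e^{-\mu t}$. So only a bounded range of $t$ contributes, and $U_j$ is finite and locally Lipschitz. It vanishes for $|z|\le j$, and $U_j(z)\ge|z|-C_j-1$. Concatenation of inputs shows that $\dot U_j\le-2\kappa U_j$ whenever $|y(t)|\le j$.

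Choose $m_j\ge1$ larger than the maximum of $U_j$ on $\{|z|\le C_{j+1}+2\}$, and put $\tilde U_j:=\min\{U_j,m_j\}$. Choose positive weights with $a_j\ge\Gamma(C_{j+1}+2)$ and $a_{j+1}\ge\sum_{i\le j}a_im_i$. Set
\[
Q:=\sum_{j\ge1}a_j\tilde U_j,\qquad U:=\Gamma(C_1+2)+Q .
\]
The sum is locally finite. If $C_j+2\le|z|\le C_{j+1}+2$, then $\tilde U_j(z)\ge1$ and $Q(z)\ge a_j\ge\Gamma(|z|)$. Thus $U(z)\ge\Gamma(|z|)$ everywhere.

Call $j$ \emph{saturated} at $z$ if $U_j(z)\ge m_j$. If $j$ is the largest saturated index, then $|z|>C_{j+1}+2$. So the unsaturated term with index $j+1$ is at least $a_{j+1}$, which bounds the sum of all saturated terms. Hence the unsaturated terms always make up at least half of $Q$.

For $j\ge|y(t)|$, the derivative of $\tilde U_j$ is zero if $j$ is saturated, and at most $-2\kappa\tilde U_j$ otherwise. There are finitely many $j<|y(t)|$. For each of them, $\tilde U_j$ is Lipschitz and is constant outside a bounded set. Their total contribution to $\dot Q+2\kappa Q$ is therefore bounded by a gain function of $|y(t)|$. Summing gives $\dot Q\le-\kappa Q+\gamma(|y|)$. Enlarging $\gamma$ by a constant gives the inequality for $U$.
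\end{proof}

Condition (C2) measures inputs in the supremum norm, whereas a smooth controller can only integrate them. The next lemma bridges this gap. Its proof truncates the input at a level that depends on the time horizon.

\begin{lemma}\label{lem:sens}
Let $0<\nu<\mu$. There is a gain function $\Gamma_0$ such that every solution $z(t)=\phi_t(z_0)$, with $\sigma(t):=\max\{|y(t)|,|z(t)|\}$, satisfies
\begin{equation}\label{sens}
\big(e^{\nu t}\|D\phi_t(z_0)\|\big)^4\le\Gamma_0(|z_0|)\Big(1+\int_0^te^{-\nu(t-s)}\Gamma_0(\sigma(s))\,ds\Big).
\end{equation}
\end{lemma}

\begin{proof}
For $R\ge1$, define $N_R(z,\delta):=\sup e^{\mu t}|D\phi_t(z)\delta|$, where the supremum is over $t\ge0$, all $w$, and all $y$ bounded by $R$. This is a norm in $\delta$. We claim that, for $\rho\ge\max\{R,|z|,|z'|\}$,
\begin{equation}\label{N}
|\delta|\le N_R(z,\delta)\le C_\rho|\delta|,\qquad |N_R(z,\delta)-N_R(z',\delta)|\le K_\rho|z-z'||\delta|,
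\end{equation}
with $K_\rho$ independent of $R$. The first part follows from \eqref{Dphi}. For the second, let $A(s)$ and $A'(s)$ denote $D_zq$ along $\phi_s(z)$ and $\phi_s(z')$, and let $\Phi$ be the transition matrix of $A$. Then
\[
D\phi_t(z)-D\phi_t(z')=\int_0^t\Phi(t,s)\big(A(s)-A'(s)\big)D\phi_s(z')\,ds .
\]
Both solutions stay in the ball of radius $C_\rho$. By \eqref{imp} and \eqref{Dphi}, the three factors are bounded by constants depending only on $\rho$, multiplied by $e^{-\mu(t-s)}$, $e^{-\mu s}|z-z'|$, and $e^{-\mu s}$, respectively. Integration proves the claim.

Now let $y$ be arbitrary, and evaluate $N_R$ along $(z(t),D\phi_t(z_0)\delta_0)$. When $|y(t)|\le R$, concatenation of inputs gives $\dot N_R\le-\mu N_R$. Otherwise $\sigma(t)>R$, and \eqref{N} with $\rho=\sigma(t)+1$ gives
\[
\dot N_R\le\big(K_\rho|q|+C_\rho\|D_zq\|\big)N_R\le\big(\ell(\sigma)-\mu\big)N_R
\]
for a gain function $\ell$ independent of $R$. Hence, for every $R\ge1$,
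\begin{equation}\label{trunc}
\|D\phi_t(z_0)\|\le C_RC_{|z_0|}\exp\Big(-\mu t+\int_0^t\ell(\sigma)\mathbf 1_{\{\sigma>R\}}\,ds\Big).
\end{equation}

Put $\tau(r):=(\mu-\nu)^{-1}\log C_{\lceil r\rceil}$, which is nondecreasing and unbounded. Fix $t$. Let $R$ be the largest positive integer with $\tau(R)\le t$, or $R=1$ if there is none. Then $C_R\le C_1e^{(\mu-\nu)t}$, and $\sigma>R$ implies $t<\tau(\sigma)$. Extend the integrand in \eqref{trunc} by zero to $[0,t+1]$ and apply Jensen's inequality on that interval:
\begin{align*}
\exp\Big(\int_0^t4\ell(\sigma)\mathbf 1_{\{\sigma>R\}}\,ds\Big)
&\le1+\int_0^t\mathbf 1_{\{\sigma>R\}}\,e^{4(t+1)\ell(\sigma)}\,ds\\
&\le1+\int_0^te^{-\nu(t-s)}\,e^{4(\tau(\sigma)+1)\ell(\sigma)+\nu\tau(\sigma)}\,ds .
\end{align*}
Thus \eqref{sens} holds with $\Gamma_0(r)=(C_1C_r)^4+e^{4(\tau(r)+1)\ell(r)+\nu\tau(r)}$.
\end{proof}

We next append a scalar state to the inverse dynamics:
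\begin{equation}\label{ext}
\dot z=q(z,y,w),\qquad\dot\xi=-\nu\xi+\psi(y).
\end{equation}
It is essential that the function $c$ in the following lemma does not depend on $\psi$.

\begin{lemma}\label{lem:d}
Let $0<\nu<\mu$. There are gain functions $\gamma_1$ and $c$ with the following property. For every smooth $\psi$ with $\psi(y)\ge\gamma_1(|y|)$, the set $\R^n\times[1,\infty)$ is forward invariant for \eqref{ext} and carries a pseudometric $d$ such that, with $r:=\max\{|z_1|,|z_2|\}$,
\begin{equation}\label{dbounds}
d\le c(r)\big(|\Delta z|+|\Delta\xi|\big),\qquad|\Delta z|\le\xi_1^{1/4}d+r|\Delta\xi| .
\end{equation}
Any two solutions in this set, with inputs $y_1,y_2$ and the same $w$, satisfy
\begin{equation}\label{ddot}
\dot d\le-\nu d+c(r)\big(|q(z_2,y_1,w)-q(z_2,y_2,w)|+|\psi(y_1)-\psi(y_2)|\big).
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:U} provides $U_0(z)\ge\Gamma_0(|z|)+|z|^4$ with $\dot U_0\le-(\nu+1)U_0+\gamma_0(|y|)$. Integration gives
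\[
U_0(z(t))+\int_0^te^{-\nu(t-s)}U_0(z)\,ds\le U_0(z_0)+\int_0^te^{-\nu(t-s)}\gamma_0(|y|)\,ds .
\]
Let $\gamma_1:=\nu+\Gamma_0+\gamma_0$. If $\xi_0:=\xi(0)\ge1$, then
\[
\xi(t)\ge1+\int_0^te^{-\nu(t-s)}\big(\Gamma_0(|y|)+\gamma_0(|y|)\big)\,ds .
\]
Since $\Gamma_0(\sigma)\le\Gamma_0(|y|)+U_0(z)$, both $|z(t)|^4$ and the last factor in \eqref{sens} are at most $U_0(z_0)+\xi(t)\le(1+U_0(z_0))\xi(t)$. Hence there is a gain function $c_0$, independent of $\psi$, such that
\begin{equation}\label{quarter}
|z(t)|\le c_0(|z_0|)\,\xi(t)^{1/4},\qquad\|D\phi_t(z_0)\|\le c_0(|z_0|)\,e^{-\nu t}\xi(t)^{1/4}.
\end{equation}

Put $\Pi(z,\xi):=\xi^{-1/4}z$. For two initial states of \eqref{ext}, define
\[
d:=\sup\ e^{\nu t}\big|\Pi(z_1(t),\xi_1(t))-\Pi(z_2(t),\xi_2(t))\big|,
\]
where the supremum is over $t\ge0$ and all common inputs $(y,w)$, with no bound on $y$. The partial derivatives of $\Pi(z(t),\xi(t))$ with respect to $z_0$ and $\xi_0$ are
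\[
\xi(t)^{-1/4}D\phi_t(z_0)\qquad\text{and}\qquad-\tfrac14e^{-\nu t}\xi(t)^{-5/4}z(t).
\]
By \eqref{quarter}, both have norm at most $c_0(|z_0|)e^{-\nu t}$. Integrating along the segment between the initial states gives the first bound in \eqref{dbounds}, with $c(r):=c_0(r+1)$. So $d$ is finite and is a pseudometric. The second bound follows from $|\Delta\Pi|\le d$ and
\[
\Delta z=\xi_1^{1/4}\Delta\Pi+\xi_2^{-1/4}\big(\xi_1^{1/4}-\xi_2^{1/4}\big)z_2 .
\]

By concatenation, $e^{\nu t}d$ is nonincreasing under common inputs. For distinct frozen inputs, introduce a third solution that starts at $(z_2,\xi_2)$ and is driven by $y_1$. Its distance from the first solution decays at rate $\nu$. Its distance from the second is bounded, to first order in time, by $c_0(r+1)$ times the sum of the velocity differences in $z$ and $\xi$. The triangle inequality gives \eqref{ddot}.
\end{proof}

We can now state the main result.

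\begin{theorem}\label{thm:main}
Some controller \eqref{ctrl} makes plant \eqref{plant} exponentially incrementally passive if and only if (C1) and (C2) hold. More precisely:
\begin{enumerate}
\item[(i)] If a controller of any order achieves the rate $\lambda$, then (C1) holds and (C2) holds with $\mu=\lambda$.
\item[(ii)] Suppose that (C1) and (C2) hold, and let $0<\lambda<\nu<\mu$. Let $\beta(x)$ be smooth with $b(x)\beta(x)=M$ constant, symmetric, and positive definite; for instance, $\beta=b^{-1}$. Then there are smooth convex functions $\psi,\Psi$, with zero gradient at the origin, and a locally Lipschitz function $U$ such that the first-order controller
\begin{equation}\label{law}
\dot\xi=-\nu\xi+\psi(y),\qquad u=\beta(x)\big(v-\xi\nabla\psi(y)-\nabla\Psi(y)\big)
\end{equation}
achieves the rate $\lambda$ on $\Omega=\{\xi\ge U(\pi(x))\}$. Every closed-loop solution with $\xi(0)\ge0$ exists for all $t\ge0$ and enters $\Omega$ in finite time.
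\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} Theorem~\ref{thm:structure} gives (C1). Put $\Omega_0:=\Omega\cap\{\hat h=0\}$. The map $\hat\pi$ is smooth near $\Omega$ and constant on the orbits of $\hat\T$, so $D\hat\pi\,\hat g=0$ on $\Omega$.

Let $y$ be a smooth signal bounded by $R$. Given $t_0$ and $\zeta_0\in\Omega_0$, start \eqref{cl} at $\hat\T_{y(t_0)}\zeta_0$ and apply $v=M^{-1}(\dot y-D\hat h\,\hat f)$. The resulting solution has output $y$. Its projection $\zeta=\hat\pi(\chi)$ satisfies
\[
\zeta(t_0)=\zeta_0,\qquad\dot\zeta=D\hat\pi(\chi)\hat f(\chi,w),\qquad\chi=\hat\T_y\zeta .
\]
So the speed of $\zeta$ is bounded on bounded sets, independently of $\dot y$. The $x$-component of $\zeta$ solves the inverse dynamics. For two such solutions $\Delta y=0$, so by \eqref{diss} and \eqref{split} the quantity $e^{\lambda t}\sqrt{V(\zeta_1,\zeta_2)}$ is nonincreasing.

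Fix $\zeta^*\in\Omega_0$, and put $\varrho(t):=\sqrt{V(\zeta(t),\zeta^*)}$. Compare $\zeta$ with the solution that starts from $\zeta^*$ at time $t$. For small $s>0$, the triangle inequality gives
\[
\varrho(t+s)\le e^{-\lambda s}\varrho(t)+K_Rs,
\]
where $K_R$ does not depend on $t$, $y$, or $w$. Thus $\varrho(t)\le\max\{\varrho(0),K_R/\lambda\}$. By regularity, $\zeta$ exists for all $t\ge0$ and stays in a bounded set determined by $R$ and a bound on $|\zeta(0)|$.

Now take $\zeta_i(0)=(z_i(0),\iota(z_i(0)))$ with $z_i(0)\in\mathcal Z$ and $|z_i(0)|\le R$. On bounded sets, $\iota$ is Lipschitz and $\sqrt V$ is comparable with the Euclidean distance. Hence \eqref{imp} holds with $\mu=\lambda$ for smooth $y$. It extends to measurable $y$ by mollification and Gronwall's inequality.

\emph{Part (ii).} Let $\psi$ be as in Lemma~\ref{lem:convex} with $\psi(y)\ge\gamma_1(|y|)$; it will be fixed below. With $d$ from Lemma~\ref{lem:d}, define
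\begin{equation}\label{V}
V:=\tfrac12\big(\Delta y^\top M^{-1}\Delta y+|\Delta\xi|^2+d^2\big).
\end{equation}
In closed loop, $\dot y=p+M(v-\xi\nabla\psi(y)-\nabla\Psi(y))$. The terms in $\dot V$ that couple $y$ and $\xi$ combine into
\begin{equation}\label{saddle}
\Delta\xi\,\Delta\psi-\Delta y^\top\Delta(\xi\nabla\psi)=-\xi_1\mathcal B(y_1,y_2)-\xi_2\mathcal B(y_2,y_1)\le-(\xi_1+\xi_2)|\Delta y|^2 .
\end{equation}

Let $L$ be a gain function such that $p$ and $q$ are $L(s)$-Lipschitz in each of $z$ and $y$ on $\{|z|,|y|\le s\}\times\W$. Put
\[
\bar y:=\max\{|y_1|,|y_2|\},\quad\bar L:=L(r)+L(\bar y),\quad P(\bar y):=\max_{|y|\le\bar y}|\nabla\psi(y)|,\quad\bar m:=\|M^{-1}\|,\quad\epsilon:=\nu-\lambda .
\]
For $\xi_1,\xi_2\ge1$, relations \eqref{dbounds}, \eqref{ddot}, and \eqref{saddle} give
\begin{align*}
\dot V+2\lambda V-\Delta y^\top\Delta v\le{}&-(\xi_1+\xi_2)|\Delta y|^2-\Delta y^\top\Delta(\nabla\Psi)-\epsilon\big(d^2+|\Delta\xi|^2\big)+\bar m(\bar L+\lambda)|\Delta y|^2\\
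&+\bar m\bar L\big(\xi_1^{1/4}d+r|\Delta\xi|\big)|\Delta y|+c(r)\big(\bar L+P(\bar y)\big)d\,|\Delta y| .
\end{align*}
Completing the squares in $d$ and $|\Delta\xi|$, we obtain
\begin{equation}\label{master}
\dot V+2\lambda V-\Delta y^\top\Delta v\le(G-\xi_1-\xi_2)|\Delta y|^2-\Delta y^\top\Delta(\nabla\Psi),
\end{equation}
where
\[
G:=\bar m(\bar L+\lambda)+\frac1{4\epsilon}\Big[\big(\bar m\bar L\xi_1^{1/4}+c(r)(\bar L+P(\bar y))\big)^2+(\bar m\bar Lr)^2\Big].
\]
This is a polynomial in $\xi_1^{1/4}$, in the quantities $r,c(r),L(r)$, and in the quantities $L(\bar y),P(\bar y)$. Its degree in $\xi_1^{1/4}$ is two, and its coefficients do not depend on $\psi$. Young's inequality separates the three groups:
\begin{equation}\label{sep}
G\le\tfrac12\xi_1+\Gamma_2(r)+\gamma_2(\bar y).
\end{equation}
Here $\Gamma_2$ and $\gamma_2$ are gain functions, which we take to be at least $\bar mL$. Only $\gamma_2$ depends on $\psi$.

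The design can now be completed in three steps, with no circular choice.
\begin{enumerate}
\item By Lemma~\ref{lem:U}, choose $U$ and $\gamma_3$ with $\dot U\le-\nu U+\gamma_3(|y|)$ and
\[
U(z)\ge1+|z|+2\Gamma_2(|z|)+\max_{w\in\W}|p(z,0,w)| .
\]
\item Choose $\psi$ by applying Lemma~\ref{lem:convex} to $1+\gamma_1+\gamma_3$. This fixes $d$ and $\gamma_2$.
\item Choose $\Psi$ by applying Lemma~\ref{lem:convex} to $\gamma_2$.
\end{enumerate}
Along every closed-loop solution,
\begin{equation}\label{inv}
\tfrac d{dt}(U-\xi)\le-\nu(U-\xi)-1 .
\end{equation}
Thus $\Omega$ is an operating set for $\iota=U\circ\pi$. On $\Omega$, we have $\xi_i\ge1$ and $\Gamma_2(r)\le\frac12(\xi_1+\xi_2)$. By \eqref{mono} and \eqref{sep}, the right side of \eqref{master} is nonpositive. This proves \eqref{diss}.

The function $\sqrt V$ is a Euclidean combination of three pseudometrics, so it satisfies the triangle inequality. By \eqref{dbounds}, it is comparable with the Euclidean distance on bounded sets. If $V$ and $\chi_2$ are bounded, then so are $y_1$, $\xi_1$, and $|z_1|\le\xi_1$. Hence $V$ is regular.

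It remains to consider an arbitrary $\xi(0)\ge0$. Put $K:=\max\{0,U(z(0))-\xi(0)\}$. While the solution exists, $\xi\ge0$, and \eqref{inv} gives $U(z)\le\xi+K$, as well as $U(z)\le\xi$ for $t\ge K$. Let $\mathcal E:=\frac12(y^\top M^{-1}y+\xi^2)$. Using \eqref{breg} and \eqref{mono} with $y_2=0$, we find
\begin{align*}
\dot{\mathcal E}&\le y^\top M^{-1}p+y^\top v+\xi\psi(0)-\big(\xi+\gamma_2(|y|)\big)|y|^2,\\
y^\top M^{-1}p&\le\big(\Gamma_2(|z|)+\gamma_2(|y|)\big)|y|^2+\bar m|y|\,U(z).
\end{align*}
Therefore
\begin{equation}\label{energy}
\dot{\mathcal E}\le K|y|^2+\bar m|y|(\xi+K)+\xi\psi(0)+y^\top v .
\end{equation}
The right side grows at most linearly in $\mathcal E$. So $y$, $\xi$, and $|z|\le\xi+K$ cannot escape in finite time, and the solution lies in $\Omega$ for $t\ge K$.
\end{proof}

\begin{remark}[Origin of the ingredients]
Controller \eqref{law} is a leaky form of the adaptive high-gain law of \cite{BW}, with $|y|^2$ replaced by a convex function. A scalar state that bounds unmeasured dynamics appears in \cite{JP}, and rescaling by a dynamic gain appears in \cite{Praly}. Identity \eqref{saddle} is the monotonicity of the saddle operator of $\xi\psi(y)$, see \cite{Rock}. The suprema defining $N_R$ and $d$ follow the usual pattern of converse theorems for incremental stability, see \cite{Angeli}. What makes the present design work is that one state can play all these roles at once. By Lemma~\ref{lem:sens}, it bounds the sensitivity of the inverse dynamics as well as their size. By \eqref{saddle}, its own variation costs no passivity.
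\end{remark}

\subsection{Limits of static feedback}

The static characterization of \cite{BIW} has no global incremental analogue under (C1) and (C2). This remains so when the inverse dynamics contract in the Euclidean norm.

\begin{proposition}\label{prop:static}
Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $e_1=[1~~0]^\top$. The plant
\begin{equation}\label{cex}
\dot z=-z+yJz+y^3e_1,\qquad\dot y=u,\qquad z\in\R^2,\ y\in\R,
\end{equation}
satisfies (C1) and (C2) with $\mu=1$. No static controller \eqref{ctrl} makes it incrementally passive, even with $\lambda=0$.
\end{proposition}

\begin{proof}
Condition (C1) is immediate. Condition (C2) follows from $|\Delta z(t)|=e^{-t}|\Delta z(0)|$ and $\frac d{dt}|z|^2\le-|z|^2+y^6$.

Suppose that a static controller exists. By Theorem~\ref{thm:structure}, the closed loop has $\dot y=\alpha(z,y)+Mv$ with a constant $M>0$, and $V=|\Delta y|^2/(2M)+W(z_1,z_2)$.

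The inputs $v_i$ can hold both outputs at any common constant value $y$. So $W$ is nonincreasing when both arguments follow the field $-z+yJz+y^3e_1$. By the Lie--Trotter product formula, the same holds for convex combinations of these fields. No nonzero linear functional is bounded above on the curve $(y,y^3)$, so its convex hull is $\R^2$. Thus $W$ is nonincreasing along $-z+c_1Jz+c_2e_1$ for all $c_1,c_2$. Rescaling time and letting $c_1$ or $c_2$ tend to $\pm\infty$ shows that $W$ is invariant under rotations and under translations along $e_1$. These generate all rigid motions of the plane, so $W=\omega(|\Delta z|)$.

The function $\omega$ is locally Lipschitz and $\omega(1)>\omega(0)$. Hence $\omega'(s)$ exists and is positive for some $s>0$. Put $k_0:=M\omega'(s)/s$. Apply \eqref{diss} with zero inputs at two states $(z,y)$ and $(z',y')$ such that $|z'-z|=s$ and $0\le y<y'\le7$. After division by $y'-y$, this gives
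\[
\frac{\alpha(z',y')-\alpha(z,y)}{k_0}\le\frac{s^2}{y'-y}-z'^\top Jz+147s .
\]
Let $z^0,\dots,z^N$ be the counterclockwise vertices of a regular $N$-gon of side $s$, with $z^0=z^N=0$, and let $y^j=7j/N$. The sum of the terms $(z^{j+1})^\top Jz^j$ is twice the area of the polygon. Summing the inequality over the edges gives
\[
\frac{\alpha(0,7)-\alpha(0,0)}{k_0}\le\frac{N^2s^2}7-\frac{Ns^2}2\cot\frac\pi N+147Ns .
\]
Since $7>2\pi$, the right side tends to $-\infty$ as $N\to\infty$. This is a contradiction.
\end{proof}

\textbf{Example 1.} For plant \eqref{cex}, a controller of the form \eqref{law} is
\[
\dot\xi=-\xi+1+y^2+y^6,\qquad u=v-\xi(2y+6y^5)-y-2y^5 .
\]
The set $\{\xi\ge|z|^2\}$ is forward invariant. On this set,
\[
\Delta z^\top\Delta\dot z\le-\tfrac12|\Delta z|^2+\xi_1|\Delta y|^2+|\Delta(y^3)|^2,\qquad|\Delta(y^3)|^2\le\tfrac95\,\Delta y\,\Delta(y^5),
\]
where the second bound is the Cauchy--Schwarz inequality. With \eqref{saddle}, the quadratic function $V=\frac12|\Delta\chi|^2$ satisfies $\dot V\le-V+\Delta y\,\Delta v$. The nonlinearities are unmatched, and none is cancelled.

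\subsection{Data-driven incremental passivation}

Noisy data determine a set of plants, and one controller must passivate all of them. Let $f$ and $g$ depend smoothly on a parameter $\theta$, which ranges over a nonempty compact set $\Sigma$. The output map $h$ is common to all plants. The operating set and the storage function may depend on $\theta$, but the controller and its initialization map may not.

\begin{theorem}\label{thm:family}
One controller \eqref{ctrl} makes all plants in $\Sigma$ exponentially incrementally passive, with a common rate, if and only if both of the following hold:
\begin{enumerate}
\item[(i)] every plant satisfies (C1) and (C2), with a common rate $\mu$;
\item[(ii)] there is a smooth $\beta(x)$ such that, for each $\theta\in\Sigma$, the matrix $M_\theta=b_\theta(x)\beta(x)$ is independent of $x$, symmetric, and positive definite.
\end{enumerate}
In that case, a controller of the form \eqref{law} suffices.
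\end{theorem}

\begin{proof}
For necessity, apply Theorems~\ref{thm:structure} and~\ref{thm:main} to each plant. The map $x\mapsto\beta(x,\iota(x))$ satisfies (ii). It is smooth because it equals $b_\theta^{-1}M_\theta$.

For sufficiency, note that $\pi_\theta$, $p_\theta$, the extended $q_\theta$, and their derivatives in the state and in $y$ are jointly continuous, by continuous dependence of flows on parameters. Also, $\|M_\theta^{-1}\|$ is bounded on $\Sigma$.

We show that \eqref{imp} holds at any positive rate $\mu'<\mu$ with constants independent of $\theta$. Fix $R$ and $\theta_0$, and put $\rho:=C_R+2$, using the constants of the plant $\theta_0$. For that plant, $|z|\le\rho$, and $y$ bounded by $R$, we have
\[
|\phi_t(z)|\le C_R+\rho C_\rho e^{-\mu t},\qquad\|D\phi_t(z)\|\le C_\rho e^{-\mu t}.
\]
So there is $t_*>0$ with $|\phi_{t_*}(z)|\le\rho-1$ and $\|D\phi_{t_*}(z)\|\le\frac12e^{-\mu't_*}$. By Gronwall's inequality, $\phi_t$ and $D\phi_t$ are continuous in $\theta$ at $\theta_0$, uniformly over $t\le t_*$, these initial states, and these inputs. Hence, for $\theta$ near $\theta_0$, every time-$t_*$ map sends the ball of radius $\rho$ into itself with Lipschitz constant at most $e^{-\mu't_*}$. Iteration gives \eqref{imp} for this $R$ with one constant near $\theta_0$. Finitely many such neighborhoods cover $\Sigma$.

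All constants and gain functions in Lemmas~\ref{lem:U}--\ref{lem:d} and in the proof of Theorem~\ref{thm:main}(ii) are built from three kinds of data: the constants $C_R$, bounds for $p,q$ and their derivatives on bounded sets, and a bound for $\|M^{-1}\|$. They can therefore be chosen independently of $\theta$, and so can $\psi$ and $\Psi$. The construction in Lemma~\ref{lem:U} also bounds $U_\theta\circ\pi_\theta$ uniformly on bounded sets. Any smooth $\iota$ above all these functions is a common initialization map.
\end{proof}

Consider now the model of \cite{LG} with a smooth library $Z$ and a known linear output of full row rank:
\begin{equation}\label{dict}
\dot x=AZ(x)+Bu+Ew,\qquad y=Cx .
\end{equation}
Let the columns of $X_1$, $Z_0$, and $U_{\rm d}$ be $T$ samples of $\dot x$, $Z(x)$, and $u$. Given a compact prior set $\Sigma_0$ and a compact noise set $\mathcal D$, the consistent plants form the compact set
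\[
\Sigma=\big\{(A,B,E)\in\Sigma_0:\ X_1-AZ_0-BU_{\rm d}-EW_0\in\mathcal D\ \text{ for some }W_0\text{ with columns in }\W\big\}.
\]

\begin{corollary}\label{cor:data}
Suppose that $\Sigma$ is nonempty.
\begin{enumerate}
\item[(i)] Let $m=1$. One controller makes all consistent plants exponentially incrementally passive, with a common rate, if and only if $CB$ is nonzero with a fixed sign on $\Sigma$ and all these plants satisfy (C2) with a common rate. One may then use the output feedback \eqref{law} with $\beta=\operatorname{sign}(CB)$.
\item[(ii)] Let $m\ge2$, and suppose that the set of consistent matrices $CB$ has an interior point in $\R^{m\times m}$. Then no controller \eqref{ctrl} makes all consistent plants incrementally passive, even with $\lambda=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For \eqref{dict}, $b=CB$ is constant, and (C1) holds exactly when $CB$ is invertible. So (i) follows from Theorem~\ref{thm:family}. In case (ii), Theorem~\ref{thm:structure} makes $CB\beta_0$ symmetric and positive definite for all consistent $B$, where $\beta_0:=\beta(0,\iota(0))$. Then $\beta_0$ is invertible, and the symmetric matrices contain an open subset of $\R^{m\times m}$. This is impossible for $m\ge2$.
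\end{proof}

\begin{remark}[Fragility of the passivity equality]
The equality linking the input matrix, the output matrix, and the storage function is identified in \cite[Remark~3]{LG} as the obstacle to robust passivation. Corollary~\ref{cor:data} separates two cases. For one input, the obstacle disappears once the storage function may depend on the plant. For several inputs and unstructured uncertainty, it is intrinsic.
\end{remark}

\section{Output regulator design}\label{sec:reg}

We turn to the second step of the designs in \cite{PM,LG}. Consider a possibly nonlinear internal model
\begin{equation}\label{im}
\dot\eta=\mathcal F(\eta,\tilde e),\qquad\tilde v=\mathcal H(\eta),\qquad\eta\in\R^N,\quad\tilde e,\tilde v\in\R^m,
\end{equation}
with $\mathcal F$ and $\mathcal H$ of class $C^1$. We call it \emph{incrementally passive} if $\dot V_{\rm IM}\le\Delta\tilde v^\top\Delta\tilde e$ for some locally Lipschitz, definite $V_{\rm IM}\ge0$. A \emph{steady-state output} is the output of a solution with $\tilde e=0$ that is defined and bounded on $\R$.

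The difficulty of designing incrementally passive controllers with the internal model property is noted in \cite{BDP}. Nonlinear internal models are proposed as a way to extend the method in \cite[Remark~6]{LG}. The next result shows that, within the class \eqref{im}, they generate nothing beyond what linear oscillators generate.

\begin{proposition}\label{prop:im}
If \eqref{im} is incrementally passive, then there is a set of at most $N/2$ positive frequencies such that every steady-state output is a constant plus a sum of sinusoids with these frequencies.
\end{proposition}

\begin{proof}
Let $\eta_0$ and $\eta_1$ be solutions with zero input that are bounded on $\R$. The function $V_{\rm IM}(\eta_0(t),\eta_1(t))$ is nonincreasing. We first show that it is constant, by the classical recurrence argument for nonexpansive maps.

Choose $t_j\to-\infty$ such that $s_j:=t_j-t_{j+1}\to\infty$ and both sequences $\eta_i(t_j)$ converge. For fixed $t$ and large $j$,
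\[
V_{\rm IM}\big(\eta_i(t+s_j),\eta_i(t)\big)\le V_{\rm IM}\big(\eta_i(t_j),\eta_i(t_{j+1})\big)\to0 .
\]
By boundedness and definiteness, $\eta_i(t+s_j)\to\eta_i(t)$ for $i=0,1$. So the nonincreasing function returns arbitrarily close to each of its values, and it is constant.

Fix $T>0$. Start from $\eta_0(-T)$ and apply the input $\varepsilon\omega$ on $[-T,T]$, with $\omega$ continuous. The final state is $\eta_0(T)+\varepsilon\mathcal L_T\omega+o(\varepsilon)$, where $\mathcal L_T$ is a linear map into $\R^N$ that does not depend on $\eta_1$. Suppose that $\mathcal L_T\omega=0$. Comparing the perturbed solution with $\eta_1$, and using that $V_{\rm IM}$ is locally Lipschitz, gives
\[
o(\varepsilon)\le\varepsilon\int_{-T}^T\omega^\top\big(\mathcal H(\eta_0)-\mathcal H(\eta_1)\big)\,dt .
\]
Since $\varepsilon$ can have either sign, the integral vanishes. Thus, on $[-T,T]$, the function $\mathcal H(\eta_0)-\mathcal H(\eta_1)$ lies in the annihilator of $\ker\mathcal L_T$, which has dimension at most $N$.

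Keep $\eta_0$ fixed, and let $\mathcal V$ be the span of these functions over all $\eta_1$. As $T$ is arbitrary, $\dim\mathcal V\le N$. The space $\mathcal V$ is spanned by the differences of all pairs of steady-state outputs, so it is invariant under time shifts. The shifts act on $\mathcal V$ as a continuous group $e^{\Lambda t}$ of real matrices, and this group is bounded because the elements of $\mathcal V$ are bounded on $\R$. Hence $\mathcal V$ consists of trigonometric polynomials with at most $N/2$ positive frequencies in total.

For a steady-state output $\tilde v$, all differences $\tilde v(\cdot+s)-\tilde v$ lie in $\mathcal V$, and therefore so does its derivative. Since $\tilde v$ is bounded, the claim follows.
\end{proof}

Now let $\dot w=Sw$, where $S$ is semisimple with imaginary eigenvalues and $\W$ is invariant. Let $e=y+Fw$ be the regulation error, and suppose that (C1) and (C2) hold. In the coordinates $(z,e)$, the plant has the form \eqref{nf} with
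\[
\tilde q(z,e,w)=q(z,e-Fw,w),\qquad\tilde p(z,e,w)=p(z,e-Fw,w)+FSw,
\]
and \eqref{imp} still holds. The proof of Theorem~\ref{thm:main}(ii) uses only these equations. It therefore yields a controller \eqref{law}, with $e$ in place of $y$, that passivates the plant from $v$ to $e$. Fix such a controller.

For each $w(0)\in\W$, the equation $\dot z=\tilde q(z,0,w)$ has exactly one solution $z^*$ in $\mathcal Z$ that is bounded on $\R$. It is obtained as a limit of solutions started from a fixed point at times tending to $-\infty$, and uniqueness follows from \eqref{imp}. Since $\nabla\psi(0)=\nabla\Psi(0)=0$, the input that maintains $e=0$ along $z^*$ is
\[
v^*(t)=-M^{-1}\tilde p\big(z^*(t),0,w(t)\big).
\]
It does not depend on $\psi$ or $\Psi$.

\begin{theorem}\label{thm:reg}
In this setting, the following statements are equivalent.
\begin{enumerate}
\item[(i)] There is an incrementally passive internal model \eqref{im} such that, under the interconnection $\tilde e=-e$, $v=\tilde v$, all solutions with $w(0)\in\W$ and $\xi(0)\ge0$ are bounded and satisfy $e(t)\to0$.
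\item[(ii)] The signals $v^*$, for $w(0)\in\W$, are trigonometric polynomials with frequencies in one finite set.
\end{enumerate}
When these hold, the internal model can be taken linear.
\end{theorem}

\begin{proof}
Assume (i), and fix $w(0)$ and one closed-loop solution. Choose $t_j\to\infty$ with $w(t_j)\to w(0)$. A subsequence of the solutions shifted by $t_j$ converges locally uniformly to a solution that is bounded on $\R$, has $e\equiv0$, and has the same exosignal. For this solution, $z=z^*$ and $\mathcal H(\eta)=v^*$. So $v^*$ is a steady-state output, and Proposition~\ref{prop:im} gives (ii).

For the converse we follow \cite{PM}. By (ii), there are a skew-symmetric matrix $S_0$ and a matrix $\Xi$ such that each $v^*$ equals $\Xi^\top\eta^*$ for a solution of $\dot\eta^*=S_0\eta^*$. Take $\dot\eta=S_0\eta+\Xi\tilde e$ and $\tilde v=\Xi^\top\eta$.

Adding $\frac12|\eta|^2$ to $\mathcal E$ cancels the term $e^\top v$ in \eqref{energy}. So all solutions with $\xi(0)\ge0$ exist for $t\ge0$ and enter $\Omega$. The solution $(z,e,\xi,\eta)=(z^*,0,\psi(0)/\nu,\eta^*)$ is bounded on $\R$, so it lies in $\Omega$ by \eqref{inv}. Comparing any solution in $\Omega$ with it gives
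\[
\tfrac d{dt}\big(V+\tfrac12|\eta-\eta^*|^2\big)\le-2\lambda V .
\]
By regularity, the solution is bounded. By \eqref{V}, $e$ is square integrable. Its derivative is bounded, so $e(t)\to0$.
\end{proof}

\textbf{Example 2.} Let $\dot x=-\sin x+u$ and $e=x-\sin t$, with $\beta=1$. Then $v^*=\cos t+\sin(\sin t)$, which has infinitely many harmonics. No incrementally passive internal model \eqref{im} completes the error feedback \eqref{law} to an exact regulator. The design in \cite{LG} avoids this obstruction by cancelling such nonlinearities with state feedback.

\begin{remark}[Comparison with other regulator designs]
Global regulation with a linearly generated steady-state input is a classical subject, see \cite{HC}. The new content of Theorem~\ref{thm:reg} is the necessity of (ii). It does not apply to nonlinear internal models that are not incrementally passive, such as those of \cite{BI}. It also differs from the impossibility result of \cite{BAM}, which concerns robustness to unstructured perturbations. Here the obstruction occurs for a single, exactly known plant.
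\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}

A smooth, square, control-affine plant can be made exponentially incrementally passive, in the sense of Definition~\ref{def:IP}, exactly when it satisfies (C1) and (C2). A first-order controller always suffices, and a static one does not. For compact families with a common output map and a common convergence rate, the only further requirement is a common symmetric normalization of the high-frequency gain. Incrementally passive internal models of the form \eqref{im} complete the error-feedback design to an exact regulator precisely when the steady-state inputs have finitely many frequencies.

\emph{Future work.} Three questions are not settled here. First, for non-exponential incremental passivity we proved that (C1) is necessary, but gave no complete characterization. Second, Proposition~\ref{prop:static} shows that static passivation needs a further global condition, which we have not identified in general. Third, $\psi$ and $\Psi$ are constructed from bounds on the plant and may be conservative. We do not provide a finite convex program that computes them, or that verifies (C2), from data.

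\end{document}
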